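# A NEWTON METHOD AND NO-GAP SECOND-ORDER CONDITIONS FOR OPTIMAL CONTROL OF THE OBSTACLE PROBLEM WITH A SMOOTH FREE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model mathematical program with complementarity constraints (MPCC) in function space: distributed optimal control of the obstacle problem, in dimension at most three, with a tracking objective and without control constraints. Its complementarity constraint need not have a scalar Lagrange multiplier, and we introduce multipliers that are vector fields. They exist at every stationary point whose contact set has a smooth boundary and carries a positive contact force, if the data are smooth near this set. At such points we obtain second-order necessary and sufficient conditions in $L^2$ with no gap between them. Under the sufficient condition, an active-set Newton method for the unregularized problem converges from an $L^2$-neighborhood with Q-order $5/4$. Each iteration solves one obstacle problem, one adjoint equation, and one linear elliptic system. On quasi-uniform meshes with a discrete maximum principle, the same estimate holds with mesh-independent constants, up to a discretization term. Finally, we admit an arbitrary biactive set at positive distance from the support of the contact force. A variant with trust-region quadratic programming subproblems then converges locally R-superlinearly under quadratic growth.

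**Key words.** mathematical program with complementarity constraints, obstacle problem, active-set method, Newton method, second-order optimality conditions, mesh independence

**AMS subject classifications.** 90C33, 49M15, 49K20, 49J40, 65K15

## 1. Introduction

Our subject is the optimal control of the obstacle problem, written as a *mathematical program with complementarity constraints* (MPCC):

$$
(1.1)\qquad
\begin{aligned}
\min\ & J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\\
\text{s.t. } & -\Delta y=u-g+\xi\ \text{ in }\Omega,\quad y=b\ \text{ on }\partial\Omega,\quad y\ge0,\quad \xi\ge0,\quad \langle\xi,y\rangle=0 .
\end{aligned}
$$

Here $\Omega\subset\mathbf R^n$, $n\le3$, is a bounded domain that is convex or of class $C^{1,1}$. The data are $\alpha>0$, $g,y_d\in L^\infty(\Omega)$, and $b\in H^2(\Omega)$ with $b>0$ on $\partial\Omega$. A smooth obstacle, a bounded load, and a bounded reference control can be absorbed in these data.

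We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\Omega)$, $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $a(v,w)=\int_\Omega\nabla v\cdot\nabla w$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the data and on the reference objects fixed in each statement.

We first collect some known facts; see [8, 18]. For every $u\in L^2$, the constraints of (1.1) determine a unique *state* $y=S(u)\in H^2(\Omega)\subset C(\overline\Omega)$ and *contact force* $\xi=(g-u)\mathbf 1_{\{y=0\}}$. The state minimizes $\frac12a(y,y)-\langle u-g,y\rangle$ among nonnegative functions with boundary values $b$, and

$$
(1.2)\qquad \|\nabla(S(u)-S(u'))\|\lesssim\|u-u'\|_{H^{-1}},\qquad \|S(u)-S(u')\|_\infty\lesssim\|u-u'\|.
$$

By Mignot's theorem [13], the directional derivative $z=S'(u;h)$ exists in $H^1_0(\Omega)$. It minimizes $\frac12a(z,z)-\langle h,z\rangle$ over a closed convex cone, so that $\|\nabla z\|^2=\langle h,z\rangle$.

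Put $F(u)=J(S(u),u)$. Local optimality always refers to the $L^2$-norm. We say that *quadratic growth* holds at $\bar u$ if $F(u)\ge F(\bar u)+\gamma\|u-\bar u\|^2$ for some $\gamma>0$ and all $u$ near $\bar u$.

Let $I(u)=\{x\in\Omega\mid S(u)(x)>0\}$. For $f\in L^2$, let $T_uf\in H^1_0(I(u))$ solve $-\Delta z=f$ in $I(u)$, and extend it by zero. The operator $T_u$ is self-adjoint on $L^2$. It is also a pointwise subgradient of $S$. This is known (cf. [4, 17]), and we include the short proof.

**PROPOSITION 1.1.** *For all $u,f\in L^2$,*

$$
(1.3)\qquad S(u+f)\ge S(u)+T_uf\quad\text{a.e. in }\Omega .
$$

*In particular, $\|T_uf\|_\infty\lesssim\|f\|$ uniformly in $u$.*

*Proof.* Put $y=S(u)$, $y'=S(u+f)$, and $v=y'-y-T_uf$. The function $(y-y')^+$ is continuous and vanishes on $\overline\Omega\setminus I(u)$, so it belongs to $H^1_0(I(u))$. Since $0\le v^-\le(y-y')^++|T_uf|$, so does $v^-$. If $\xi'$ is the force of $y'$, then $-\|\nabla v^-\|^2=a(v,v^-)=\langle\xi',v^-\rangle\ge0$. Hence $v^-=0$. The last assertion follows from (1.2) and from (1.3) with $\pm f$. $\square$

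Let $\bar u$ have state $\bar y$ and force $\bar\xi$. We call $\bar u$ *stationary* if $\bar p=-\alpha\bar u$ satisfies

$$
(1.4)\qquad \bar p\in H^1_0(\Omega),\qquad -\Delta\bar p=\bar y-y_d\ \text{ in }I(\bar u),\qquad \bar p\,\bar\xi=0 .
$$

These relations are part of the strong stationarity system of Mignot and Puel [14], and every local minimizer satisfies them. Indeed, (1.2) and optimality give $|\langle\bar u,h\rangle|\lesssim\|h\|_{H^{-1}}$, which is the first relation. The other two follow from the feasible variations $(\bar y+tv,\bar u-t\Delta v)$ with $v\in C_c^\infty(I(\bar u))$, and $(\bar y,\bar u+t\theta\bar\xi)$ with $\theta\in L^\infty(\Omega)$.

Our structural assumption is the following.

**(A)** *The contact set $\{\bar y=0\}$ is a disjoint union of compact sets $A$ and $B$. The set $A$ is a nonempty $n$-dimensional submanifold with $C^\infty$ boundary $\Gamma$. The functions $g$ and $y_d$ are $C^\infty$ near $A$, $g>0$ on $A$, and $\bar\xi=g\mathbf 1_A$.*

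The *biactive set* $B$ may be empty, and it need not have any regularity. At a local minimizer, the equality $\bar\xi=g$ on $A$ is automatic. To see this, note that for $t\in(0,1]$ the control $\bar u-t\bar u\mathbf 1_A$ has the same state, and it is cheaper unless $\bar u=0$ on $A$. Thus, for a local minimizer of a problem with smooth data and $g>0$, assumption (A) with $B=\emptyset$ only restricts the shape of the contact set.

Under (A), put $D=\Omega\setminus A$. Let $\nu$ be the unit normal on $\Gamma$ pointing into $D$, and let $\bar T:L^2\to H^1_0(D)\cap H^2(D)$ be the solution operator of the Dirichlet problem in $D$. If $\bar u$ is stationary, then $\bar y$ and $\bar p$ vanish on $A$. Near $\Gamma$ they satisfy $-\Delta\bar y=-\bar p/\alpha-g$ and $-\Delta\bar p=\bar y-y_d$ in $D$. By elliptic regularity, both are $C^\infty$ up to $\Gamma$ from the side of $D$. We can therefore define a bounded self-adjoint operator $\mathcal H$ on $L^2$ by

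$$
(1.5)\qquad \langle\mathcal Hh,h\rangle=\alpha\|h\|^2+\|z\|^2+\int_\Gamma\frac{\partial_\nu\bar p}{g}\,(\partial_\nu z)^2,\qquad z=\bar Th .
$$

The first two terms form the Hessian of the MPCC-Lagrangian. The third term has no counterpart in the finite-dimensional theory, and it can have either sign.

For finite-dimensional MPCCs satisfying the MPCC linear independence constraint qualification, Izmailov and Solodov [10] combine three facts. The Lagrange multipliers form a ray, parametrized by the multiplier of the complementarity constraint. The piecewise second-order sufficient condition has a matching necessary condition. Under this condition, one can identify the active sets from the residual and apply Newton's method to the resulting *tightened problem*, with quadratic convergence. For later finite-dimensional methods, see [7, 15].

This reasoning does not carry over to (1.1). The scalar multiplier may fail to exist [1]. The state tends to zero at the free boundary, so no threshold separates the active constraints from the inactive ones. Even under (A) with $B=\emptyset$, the map $S$ is nondifferentiable at points arbitrarily close to $\bar u$: it suffices to replace $\bar u$ by $g$ on a small ball in $A$. Iteration counts of active-set methods grow under mesh refinement already for the obstacle problem itself [16].

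Second-order sufficient conditions for (1.1) were obtained by Kunisch and Wachsmuth [11] and by Christof and Wachsmuth [3]. They rest on sign conditions which, in essence, ask for a scalar multiplier. The examples in [3] show that a strongly stationary point need not be a local minimizer, although $J$ is strongly convex. They also indicate the difficulty of finding necessary conditions.

The Newton methods of [9, 11] are applied to regularized problems, and their fast convergence is established for a fixed regularization parameter. Newton differentiability of $S$ is proved in [4], but a Newton method for (1.1) needs a second derivative of $S$. Derivatives of regular free boundaries under smooth perturbations are studied in [19, 20], up to second order in [20]. Perturbations in $L^2$ are not covered there, and they can destroy the regularity of the free boundary. We are not aware of an earlier explicit no-gap second-order condition for the nonconvex problem (1.1), or of a superlinear convergence theorem for its unregularized form.

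Our starting point is that every feasible point satisfies the redundant constraint $\xi\nabla y=0$. The multiplier of this constraint is a vector field, and by Rellich's identity it contributes a quadratic form that is continuous on $H^1_0\times L^2$. This leads to the following results.

- Whenever such a multiplier exists, it gives a sufficient condition for quadratic growth, for any contact set (Theorem 2.1).
- At a stationary point satisfying (A) with $B=\emptyset$, a multiplier exists. Nonnegativity of (1.5) is then necessary for optimality, and positivity is equivalent to quadratic growth (Theorem 2.4).
- In the same setting, if $\mathcal H$ is invertible, adding one explicit weight to the tightened problem gives local convergence with Q-order $5/4$ (Theorem 3.3). The constants are mesh-independent for a class of finite element discretizations (Theorem 4.1).
- Under (A) with arbitrary $B$, a variant in the spirit of piecewise SQP [12] converges locally R-superlinearly under quadratic growth (Theorem 4.2).

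## 2. Multipliers and second-order conditions

Throughout this section, $y$ and $\xi$ denote the state and force of $\bar u+h$, and $w=y-\bar y$. Thus $\xi-\bar\xi=-\Delta w-h$.

### 2.1. Vector fields as multipliers

By a *field* we mean a Lipschitz map $X:\Omega\to\mathbf R^n$ with compact support. Define

$$
R_X(w,h)=\int_\Omega\Big(\tfrac12(\operatorname{div}X)|\nabla w|^2-\nabla w\cdot X'\nabla w+h\,X\cdot\nabla w\Big).
$$

For $w\in H^2(\Omega)$, integration by parts gives Rellich's identity $R_X(w,h)=\langle\Delta w+h,X\cdot\nabla w\rangle$. Both $y$ and $\nabla y$ vanish a.e. on $\{y=0\}$. Expanding $\langle\xi,y\rangle=0$ and $\langle\xi,X\cdot\nabla y\rangle=0$, we obtain

$$
(2.1)\qquad \langle\xi,\bar y\rangle+\langle\bar\xi,w\rangle=\langle h,w\rangle-\|\nabla w\|^2,
$$

$$
(2.2)\qquad \langle\xi,X\cdot\nabla\bar y\rangle+\langle\bar\xi,X\cdot\nabla w\rangle=R_X(w,h).
$$

Let $\bar u$ be stationary. A pair $(\lambda,X)$, consisting of a number and a field, is called a *multiplier* if

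$$
(2.3)\qquad \bar p+\lambda\bar y-X\cdot\nabla\bar y\ge0\quad\text{a.e. in }\Omega
$$

and, for all $v\in H^1_0(\Omega)$ with $\bar y+v\ge0$,

$$
(2.4)\qquad \langle\bar y-y_d,v\rangle-a(\bar p,v)+\langle\bar\xi,\lambda v-X\cdot\nabla v\rangle\ge0 .
$$

For $X=0$, these are the Karush–Kuhn–Tucker conditions of (1.1), with $\lambda$ attached to the constraint $\langle\xi,y\rangle=0$.

**THEOREM 2.1.** *Let $\bar u$ be stationary, with a multiplier $(\lambda,X)$. Suppose that*

$$
\alpha\|h\|^2+\|z\|^2+2R_X(z,h)>0,\qquad z=S'(\bar u;h),
$$

*for all $h\in L^2\setminus\{0\}$ with $F'(\bar u;h)\le0$. Then quadratic growth holds at $\bar u$.*

*Proof.* By (1.4), $a(\bar p,w)=\langle\bar p,h+\xi\rangle$. Hence

$$
F(\bar u+h)-F(\bar u)=\langle\bar y-y_d,w\rangle-a(\bar p,w)+\langle\xi,\bar p\rangle+\tfrac12\|w\|^2+\tfrac\alpha2\|h\|^2 .
$$

Applying (2.3) and (2.4), and then (2.1) and (2.2), we get

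$$
(2.5)\qquad F(\bar u+h)-F(\bar u)\ge\tfrac\alpha2\|h\|^2+\tfrac12\|w\|^2+R_X(w,h)+\lambda\big(\|\nabla w\|^2-\langle h,w\rangle\big).
$$

If quadratic growth fails, there are $t_k\downarrow0$ and $h_k\rightharpoonup h$ with $\|h_k\|=1$ and $F(\bar u+t_kh_k)-F(\bar u)\le t_k^2/k$. Since $h_k\to h$ in $H^{-1}$, (1.2) shows that $(S(\bar u+t_kh_k)-\bar y)/t_k\to z=S'(\bar u;h)$ in $H^1_0(\Omega)$. In particular, $F'(\bar u;h)\le0$.

Divide (2.5) by $t_k^2$ and pass to the limit, using $\|\nabla z\|^2=\langle h,z\rangle$. This gives

$$
0\ge\alpha(1-\|h\|^2)+\big(\alpha\|h\|^2+\|z\|^2+2R_X(z,h)\big).
$$

The right-hand side is positive both for $h=0$ and for $h\ne0$, a contradiction. $\square$

For $X=0$, this is the type of result proved in [3].

### 2.2. Expansion of the state

We call a control $\bar u$ *regular* if it satisfies (A) with $B=\emptyset$ and if, near $\Gamma$, its restriction to $D$ is $C^\infty$ up to $\Gamma$ and vanishes on $\Gamma$. Every stationary control satisfying (A) with $B=\emptyset$ is regular. A function $\varphi\in L^\infty(\Omega)$ is *admissible* if, near $\Gamma$, its restriction to $D$ is $C^\infty$ up to $\Gamma$.

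Let $\bar u$ be regular. We use the coordinates $x=s+t\nu(s)$ in the collar
$$N=\{s+t\nu(s)\mid s\in\Gamma,\ 0<t<t_0\},$$
where $t_0$ is small and fixed. The function $\bar y\in H^2(\Omega)$ vanishes on $A$, so $\partial_\nu\bar y=0$ on $\Gamma$. The state equation then gives $\partial_\nu^2\bar y=g$ on $\Gamma$. Consequently,

$$
(2.6)\qquad \bar y=\tfrac12g(s)t^2+O(t^3)\ \text{ in }N,\qquad \operatorname{dist}(\cdot,A)^2\lesssim\bar y\lesssim\operatorname{dist}(\cdot,A)^2\ \text{ in }\Omega .
$$

For $z=\bar Tf$, put
$$z^*(s)=\sup_{0<t<t_0}|\partial_tz|,\qquad z^{**}(s)=\Big(\int_0^{t_0}|\partial_t^2z|^2dt\Big)^{1/2}.$$
Then $|\partial_\nu z|\le z^*$ on $\Gamma$, and

$$
(2.7)\qquad |z|\le tz^*,\qquad |z-t\partial_\nu z(s)|\le t^{3/2}z^{**},\qquad \|z^*\|_{L^4(\Gamma)}+\|z^{**}\|_{L^2(\Gamma)}\lesssim\|f\| .
$$

For the bound on $z^*$, apply $\sup_tv^4\lesssim\int_0^{t_0}(v^4+|v|^3|\partial_tv|)\,dt$ to $v=\partial_tz$, integrate over $\Gamma$, and use $H^1(N)\subset L^6(N)$. Green's formula in $D$ reads

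$$
(2.8)\qquad \langle f,v\rangle-a(\bar Tf,v)=\int_Afv+\int_\Gamma(\partial_\nu\bar Tf)\,v\qquad\forall v\in H^1_0(\Omega).
$$

Define the remainder $e(h)=S(\bar u+h)-\bar y-\bar Th$.

**LEMMA 2.2.** *Let $\bar u$ be regular. If $\varepsilon=\|h\|$ is small enough, then*

$$
\|e(h)\|\lesssim\varepsilon^2,\qquad \|\nabla e(h)\|^2+\langle\xi,\bar y\rangle+\int_Ay\lesssim\varepsilon^3 .
$$

*Proof.* Write $e=e(h)$ and $E=\|\nabla e\|^2+\langle\xi,\bar y\rangle+\langle\bar\xi,y\rangle$. By (1.2) and (2.1), $E\lesssim\varepsilon^2$. The state equations give

$$
a(w,e)=\langle h,e\rangle-\langle\xi,\bar y\rangle-\langle\bar\xi,y\rangle-\langle\xi,\bar Th\rangle,\qquad a(w,\bar Tf)=\langle f,\bar Th\rangle+\langle\xi,\bar Tf\rangle .
$$

Note that $e=w=y$ on $A$. We combine the first equality with (2.8) for $(f,v)=(h,e)$, and the second with (2.8) for $v=w$. The result is

$$
(2.9)\qquad E=\int_Ahy+\int_\Gamma(\partial_\nu\bar Th)\,y-\langle\xi,\bar Th\rangle,
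$$

$$
(2.10)\qquad \langle f,e\rangle=\int_Afy+\int_\Gamma(\partial_\nu\bar Tf)\,y+\langle\xi,\bar Tf\rangle\qquad\forall f\in L^2 .
$$

We estimate the three terms for an arbitrary $f$ with $\|f\|\le\varepsilon$. Put $z=\bar Tf$.

We have $\|y\|_{L^1(A)}\lesssim E$ and $\|y\|_{H^1(A)}\lesssim E^{1/2}$. Interpolation, and the $W^{1,1}$ trace inequality applied to $y^{3/2}$, give

$$
\|y\|_{L^2(A)}\le\|y\|_{L^1(A)}^{2/5}\|y\|_{L^6(A)}^{3/5}\lesssim E^{7/10}\lesssim E^{2/3},\qquad \int_\Gamma y^{3/2}\lesssim\int_Ay^{1/2}(y+|\nabla y|)\lesssim E .
$$

Since $\|\partial_\nu z\|_{L^3(\Gamma)}\lesssim\varepsilon$, the first two terms are $O(\varepsilon E^{2/3})$.

For the third term, put $\sigma=(|z|-\bar y/2)^+$. We have $\|\sigma\|_\infty\le\|z\|_\infty\lesssim\varepsilon$, so $\sigma$ vanishes outside $N$ for small $\varepsilon$. In $N$, (2.6) and (2.7) give $\sigma\le(tz^*-ct^2)^+$ for some $c>0$. Therefore
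$$\|\sigma\|_1\lesssim\int_\Gamma(z^*)^3\lesssim\varepsilon^3,\qquad \|\sigma\|\le(\|\sigma\|_1\|\sigma\|_\infty)^{1/2}\lesssim\varepsilon^2 .$$
Since $0\le\xi\le|g-\bar u|+|h|$ and $\bar u$ is bounded in $N$, we get $\langle\xi,\sigma\rangle\lesssim\varepsilon^3$. Altogether,

$$
(2.11)\qquad \int_A|f|y+\int_\Gamma|\partial_\nu z|\,y+\langle\xi,|z|\rangle\le\tfrac12E+O(\varepsilon E^{2/3}+\varepsilon^3).
$$

Taking $f=h$ and using (2.9), we obtain $E\lesssim\varepsilon^3$. Then (2.10) and (2.11) give $\langle f,e\rangle\lesssim\varepsilon^3$ whenever $\|f\|\le\varepsilon$. Hence $\|e\|\lesssim\varepsilon^2$. $\square$

For admissible $\varphi$, define a self-adjoint operator $\mathcal K_\varphi$ on $L^2$ by

$$
\langle\mathcal K_\varphi h,f\rangle=\int_\Gamma g^{-1}(\partial_\nu\bar T\varphi)(\partial_\nu\bar Th)(\partial_\nu\bar Tf).
$$

It is compact, because the trace map $H^1(D)\to L^2(\Gamma)$ is compact.

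**LEMMA 2.3.** *Let $\bar u$ be regular and $\varphi$ admissible. There is a field $X$ such that*

$$
(2.12)\qquad gX\cdot\nu=\partial_\nu\bar T\varphi\ \text{ on }\Gamma,\qquad |\bar T\varphi-X\cdot\nabla\bar y|\lesssim\bar y\ \text{ in }\Omega .
$$

*Moreover, as $h\to0$ in $L^2$,*

$$
(2.13)\qquad \langle\varphi,e(h)\rangle=\tfrac12\langle\mathcal K_\varphi h,h\rangle+O(\|h\|^{5/2}).
$$

*Proof.* The functions $\bar T\varphi$ and $\partial_t\bar y$ are smooth in $\overline N$ and vanish at $t=0$, where $\partial_t^2\bar y>0$. Thus $\beta=\bar T\varphi/\partial_t\bar y$ is smooth in $\overline N$ if $t_0$ is small. Put $X=\beta\,\nu(s)$ for $0\le t\le t_0/2$, and extend it to a field supported in $A\cup N$. The function $\bar T\varphi-X\cdot\nabla\bar y$ is bounded and vanishes within distance $t_0/2$ of $A$. This proves (2.12).

By the divergence theorem in $A$,

$$
(2.14)\qquad \langle\bar\xi,X\cdot\nabla v\rangle=\int_\Gamma(\partial_\nu\bar T\varphi)\,v-\int_A\operatorname{div}(gX)\,v\qquad\forall v\in H^1_0(\Omega).
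$$

Take $f=\varphi$ in (2.10), and use (2.14) with $v=w$ together with (2.2). This yields the identity

$$
\langle\varphi,e(h)\rangle=R_X(w,h)+\langle\xi,\bar T\varphi-X\cdot\nabla\bar y\rangle+\int_A\big(\varphi+\operatorname{div}(gX)\big)y .
$$

By (2.12) and Lemma 2.2, the last two terms are $O(\|h\|^3)$. With $z=\bar Th$, the same lemma gives $R_X(w,h)=R_X(z,h)+O(\|h\|^{5/2})$.

It remains to evaluate $R_X(z,h)$. We have $\nabla z=0$ a.e. on $A$, $-\Delta z=h$ in $D$, and $\nabla z=(\partial_\nu z)\nu$ on $\Gamma$ from the side of $D$. Integration by parts in $D$ leaves only the boundary term:

$$
R_X(z,h)=\tfrac12\int_\Gamma(X\cdot\nu)(\partial_\nu z)^2=\tfrac12\langle\mathcal K_\varphi h,h\rangle .\qquad\square
$$

**THEOREM 2.4.** *Let $\bar u$ be stationary and satisfy* (A) *with $B=\emptyset$. Then $\bar u$ has a multiplier $(\lambda,X)$, and*

$$
(2.15)\qquad F(\bar u+h)=F(\bar u)+\tfrac12\langle\mathcal Hh,h\rangle+O(\|h\|^{5/2})\quad\text{as }h\to0\text{ in }L^2 .
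$$

*If $\bar u$ is a local minimizer, then $\langle\mathcal Hh,h\rangle\ge0$ for all $h\in L^2$. Quadratic growth holds at $\bar u$ if and only if*

$$
(2.16)\qquad \langle\mathcal Hh,h\rangle>0\qquad\forall h\in L^2\setminus\{0\}.
$$

*Proof.* The function $\bar\varphi=\bar y-y_d$ is admissible, $\bar p=\bar T\bar\varphi$, and $\mathcal H=\alpha\,\mathrm{Id}+\bar T^2+\mathcal K_{\bar\varphi}$.

Let $X$ be the field of Lemma 2.3 for $\bar\varphi$. By (2.12), condition (2.3) holds for large $\lambda$. By (2.8) and (2.14), the left-hand side of (2.4) equals $\int_A(\bar\varphi+\operatorname{div}(gX)+\lambda g)v$. It is nonnegative for large $\lambda$, because $v\ge0$ on $A$.

Since $\bar T\bar\varphi+\alpha\bar u=0$,

$$
F(\bar u+h)-F(\bar u)=\langle\bar\varphi,e(h)\rangle+\tfrac12\|\bar Th+e(h)\|^2+\tfrac\alpha2\|h\|^2 .
$$

Lemmas 2.2 and 2.3 now give (2.15). The necessary condition follows, and quadratic growth is equivalent to coercivity of $\mathcal H$. As $\mathcal H-\alpha\,\mathrm{Id}$ is compact, coercivity is equivalent to (2.16). $\square$

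The field cannot be dispensed with. In $N$ we have $\bar p+\lambda\bar y=t\,\partial_\nu\bar p+O(t^2)$, so a multiplier with $X=0$ exists only if $\partial_\nu\bar p\ge0$ on all of $\Gamma$. In that case (2.16) holds trivially.

## 3. Local algorithm

A Newton method has to approximate the boundary term in (1.5), although the free boundary of an iterate may have no normal. We replace this term by a volume integral over the set where the state is below a threshold. As in [5, 10], the threshold is tied to the residual.

To cover discretizations in the same proof, we allow approximate solvers. A *solver of accuracy $\omega>0$* assigns to each $u\in L^2$ a function $S^\omega(u)\ge0$ and a self-adjoint operator $T^\omega_u$, bounded from $L^2$ to $L^6(\Omega)$. We require that

$$
(3.1)\qquad S^\omega(u+f)\ge S^\omega(u)+T^\omega_uf\qquad\forall u,f\in L^2,
$$

$$
(3.2)\qquad \|S^\omega(u)-S(u)\|_6\le c_0\omega^2,\quad \|S^\omega(u)-S(u)\|_\infty\le c_0\omega\qquad\text{if }\|u-\bar u\|\le1 .
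$$

The value $\omega=0$ denotes the exact solver $S^0=S$, $T^0_u=T_u$. It satisfies (3.1) by Proposition 1.1. Constants below may depend on $c_0$, but not on $\omega$.

**ALGORITHM 3.1. Preliminary step.** Choose $u^0\in L^2$ and set $k=0$.

**Identification step.** Compute $y^k=S^\omega(u^k)$ and put $T_k=T^\omega_{u^k}$. Compute

$$
p^k=T_k(y^k-y_d),\qquad r^k=\alpha u^k+p^k,\qquad \delta_k=\|r^k\|+\omega .
$$

If $\delta_k=0$, stop. Otherwise set

$$
(3.3)\qquad m_k=3\,\delta_k^{-3}\,g\,p^k\,(\delta_k-y^k)^+ .
$$

**Main step.** Solve

$$
(3.4)\qquad \alpha d^k+T_k\big((1+m_k)\,T_kd^k\big)=-r^k .
$$

Set $u^{k+1}=u^k+d^k$, increase $k$ by 1, and return to **Identification step**.

For $\omega=0$, equation (3.4) is equivalent to $u^{k+1}=-p/\alpha$, where $z,p\in H^1_0(I(u^k))$ solve the linear system

$$
-\Delta z=-p/\alpha-u^k,\qquad -\Delta p=y^k-y_d+(1+m_k)z\qquad\text{in }I(u^k).
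$$

With $m_k=0$, this is the Lagrange system of the tightened problem, in which $\xi=0$ in $I(u^k)$ and $y=0$ elsewhere.

In the next two lemmas, we write $u=\bar u+h$, $y=S^\omega(u)$, and $T=T^\omega_u$. The first lemma differentiates the adjoint state without any information on the shape of $I(u)$. It is a quantitative form of the classical fact that a second-order expansion of a convex function yields a first-order expansion of its subgradients; see [2].

**LEMMA 3.1.** *Let $\bar u$ be regular and $\varphi$ admissible. If $\varepsilon=\|h\|+\omega$ is small enough, then for all $f\in L^2$*

$$
(3.5)\qquad \|y-\bar y-\bar Th\|\lesssim\varepsilon^2,\qquad \|(T-\bar T)f\|\lesssim\varepsilon\|f\|,\qquad \|(T-\bar T)f\|_4\lesssim\varepsilon^{5/8}\|f\|,
$$

*and*

$$
(3.6)\qquad \|T\varphi-\bar T\varphi-\mathcal K_\varphi h\|\lesssim\|h\|^{5/4}+\omega .
$$

*Proof.* The case $\varepsilon=0$ is trivial. Put $e^\omega(v)=S^\omega(\bar u+v)-\bar y-\bar Tv$. For $\|v\|\le2\varepsilon$, Lemma 2.2 and (3.2) give $\|e^\omega(v)\|\lesssim\varepsilon^2$ and $\|e^\omega(v)\|_6\lesssim\varepsilon^{3/2}$. Hence
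$$\|e^\omega(v)\|_4\le\|e^\omega(v)\|^{1/4}\|e^\omega(v)\|_6^{3/4}\lesssim\varepsilon^{13/8}.$$
By (3.1),

$$
(3.7)\qquad (T-\bar T)f\le e^\omega(h+f)-e^\omega(h).
$$

Applying this to $\pm f$, we get the pointwise bound
$$|(T-\bar T)f|\le|e^\omega(h+f)|+|e^\omega(h-f)|+|e^\omega(h)| .$$
Taking $\|f\|=\varepsilon$ proves (3.5).

The expression in (3.6) is linear in $\varphi$, and constants are admissible. We may therefore assume that $\varphi\ge0$. Let $\|f\|=\eta$, where $\eta=\|h\|^{5/4}+\omega$. Multiply (3.7) by $\varphi$ and integrate. By (2.13) and (3.2),

$$
\langle T\varphi-\bar T\varphi,f\rangle\le\langle\mathcal K_\varphi h,f\rangle+O\big(\eta^2+(\|h\|+\eta)^{5/2}+\omega^2\big)=\langle\mathcal K_\varphi h,f\rangle+O(\eta^2).
$$

Taking the supremum over such $f$ gives (3.6). $\square$

**LEMMA 3.2.** *Let $\bar u$ be regular, $\varphi$ admissible, and $c_1>0$. Let $\delta>0$ be small enough, and suppose that $\|h\|+\omega\le c_1\delta$. Let $p\in L^2$ satisfy $\|p-\bar T\varphi\|_{L^2(A\cup N)}\le c_1\delta$. Then the weight $m=3\delta^{-3}gp(\delta-y)^+$ satisfies*

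$$
\Big|\int_\Omega m\,(Tf)^2-\langle\mathcal K_\varphi f,f\rangle\Big|\lesssim\delta^{1/4}\|f\|^2\qquad\forall f\in L^2 .
$$

*Proof.* Let $\|f\|=1$. Put $z=\bar Tf$, $\tilde z=Tf$, $p_\varphi=\bar T\varphi$, and $\bar m=3\delta^{-3}gp_\varphi(\delta-\bar y)^+$.

By (1.2) and (3.2), $\|y-\bar y\|_\infty\lesssim\delta$. By (2.6), both $m$ and $\bar m$ vanish outside
$$U=\{\operatorname{dist}(\cdot,A)\le t_\delta\}\subset A\cup N,\qquad t_\delta=C\delta^{1/2},$$
where $C$ is a large constant. From (2.7) and (3.5),

$$
\|z\|_{L^2(U)}+\|\tilde z\|_{L^2(U)}\lesssim\delta^{3/4},\qquad \|\tilde z\|_{L^4(U)}\lesssim\delta^{5/8},\qquad \|\tilde z-z\|\lesssim\delta,\qquad \|y-\bar y\|_{L^2(U)}\lesssim\delta^{7/4}.
$$

We have $|p_\varphi|\lesssim\delta^{1/2}$ in $U$ and $0\le(\delta-y)^+\le\delta$. Hence $\|\bar m\|_\infty\lesssim\delta^{-3/2}$ and

$$
\|m-\bar m\|\lesssim\delta^{-2}\|p-p_\varphi\|_{L^2(U)}+\delta^{-5/2}\|y-\bar y\|_{L^2(U)}\lesssim\delta^{-1}.
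$$

It follows that

$$
\Big|\int_\Omega m\tilde z^2-\int_\Omega\bar mz^2\Big|\le\|m-\bar m\|\,\|\tilde z\|_{L^4(U)}^2+\|\bar m\|_\infty\|\tilde z-z\|\,\|\tilde z+z\|_{L^2(U)}\lesssim\delta^{1/4}.
$$

We compute $\int_\Omega\bar mz^2$ in the coordinates $(s,t)$, whose Jacobian is $1+O(t)$. By (2.6), for $0<t\le t_\delta$ the product of $\bar m$ and the Jacobian equals $\mu+O(\delta^{-1})$, where

$$
\mu(s,t)=3\delta^{-3}g(s)\,\partial_\nu p_\varphi(s)\;t\,\big(\delta-\tfrac12g(s)t^2\big)^+ .
$$

The term $O(\delta^{-1})$ contributes $O(\delta^{-1}\|z\|_{L^2(U)}^2)=O(\delta^{1/2})$.

By (2.7), $|z^2-t^2(\partial_\nu z)^2|\le2t^{5/2}z^*z^{**}$. Replacing $z^2$ by $t^2(\partial_\nu z)^2$ in $\iint\mu z^2$ therefore causes an error $O(\delta^{-3/2}t_\delta^{7/2})=O(\delta^{1/4})$. Finally,
$$\int_0^\infty t^3\big(\delta-\tfrac12g(s)t^2\big)^+dt=\frac{\delta^3}{3g(s)^2},$$
so that $\int_0^{t_\delta}\mu\,t^2dt=\partial_\nu p_\varphi/g$. This proves the assertion. $\square$

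**THEOREM 3.3.** *Let $\bar u$ be stationary and satisfy* (A) *with $B=\emptyset$. Suppose that $\mathcal H$ is invertible, which is the case under* (2.16). *There are $\varepsilon_0,\omega_0,C>0$ such that, if $\|u^0-\bar u\|\le\varepsilon_0$ and $\omega\le\omega_0$, then Algorithm 3.1 is well defined, its iterates satisfy $\|u^k-\bar u\|\le\varepsilon_0$, and*

$$
(3.8)\qquad \|u^{k+1}-\bar u\|\le C\big(\|u^k-\bar u\|^{5/4}+\omega\big).
$$

*For $\omega=0$, the algorithm either stops at $\bar u$ or converges to $\bar u$ with Q-order at least $5/4$.*

*Proof.* Let $h=u^k-\bar u$ and $\bar\varphi=\bar y-y_d$. Since $\alpha\bar u+\bar T\bar\varphi=0$,

$$
r^k=\alpha h+(T_k-\bar T)\bar\varphi+T_k(y^k-\bar y).
$$

By Lemma 3.1,

$$
(3.9)\qquad r^k=\mathcal Hh+O(\|h\|^{5/4}+\omega).
$$

As $\mathcal H$ is invertible, for small $\|h\|+\omega$ we obtain the two-sided error bound

$$
\|h\|+\omega\lesssim\delta_k\lesssim\|h\|+\omega .
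$$

In particular, $\delta_k=0$ implies $u^k=\bar u$.

Let $\delta_k>0$. We have $\|p^k-\bar p\|=\|r^k-\alpha h\|\lesssim\delta_k$, so Lemma 3.2 applies with $\varphi=\bar\varphi$ and $p=p^k$. Let $\mathcal H_k$ be the self-adjoint operator on the left-hand side of (3.4). By that lemma and (3.5), $\|\mathcal H_k-\mathcal H\|\lesssim\delta_k^{1/4}$. Hence $\mathcal H_k$ has a uniformly bounded inverse, and

$$
u^{k+1}-\bar u=\mathcal H_k^{-1}\big((\mathcal H_k-\mathcal H)h-(r^k-\mathcal Hh)\big)=O\big(\delta_k^{5/4}+\|h\|^{5/4}+\omega\big).
$$

This gives (3.8). Choose $\varepsilon_0$ and $\omega_0$ so small that, in addition, $C\varepsilon_0^{1/4}\le1/4$ and $C\omega_0\le\varepsilon_0/2$. The remaining assertions follow by induction. $\square$

## 4. Discretization and biactive sets

### 4.1. Mesh independence

Let $\Omega$ be a convex polytope. Consider a shape-regular, quasi-uniform family of simplicial meshes of size $\tau\le1$, with nodal basis functions $\psi_i$. Assume that

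$$
(4.1)\qquad a(\psi_i,\psi_j)\le0\qquad\text{for }i\ne j,
$$

as is the case for nonobtuse meshes. Put $\omega=\tau^{1/2}$.

Let $S^\omega(u)$ minimize $\frac12a(y,y)-\langle u-g,y\rangle$ over the nonnegative continuous piecewise linear functions that agree with $b$ at the boundary nodes. Let $\mathcal I$ be the set of interior nodes at which $S^\omega(u)>0$. Define $T^\omega_uf$ as the Galerkin solution of $-\Delta z=f$ in the span of $\{\psi_i\mid i\in\mathcal I\}$. With this solver, (3.4) reduces to a finite linear system.

**THEOREM 4.1.** *Under the assumptions of Theorem 3.3 and of this subsection, there are $\varepsilon_0,\tau_0,C>0$, independent of the mesh, with the following property. If $\tau\le\tau_0$ and $\|u^0-\bar u\|\le\varepsilon_0$, then Algorithm 3.1 is well defined and*

$$
\|u^{k+1}-\bar u\|\le C\big(\|u^k-\bar u\|^{5/4}+\tau^{1/2}\big).
$$

*After $O(\log\log(1/\tau))$ iterations, all iterates satisfy $\|u^k-\bar u\|\le2C\tau^{1/2}$.*

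*Proof.* We verify (3.1) and (3.2). The function $v=S^\omega(u+f)-S^\omega(u)-T^\omega_uf$ satisfies $a(v,\psi_i)\ge0$ for $i\in\mathcal I$, and it is nonnegative at all other nodes. By (4.1), the discrete maximum principle gives $v\ge0$. This is (3.1).

For (3.2), we follow Falk [6]. Let $\|u-\bar u\|\le1$, so that the state $y$ is bounded in $H^2(\Omega)$ and its force $\xi$ is bounded in $L^2$. Let $y_I$ be the nodal interpolant of $y$, and put $v=S^\omega(u)-y_I$. Testing the discrete variational inequality with $y_I$ gives

$$
\|\nabla v\|^2\le a(y-y_I,v)+\langle\xi,y_I-y\rangle\lesssim\tau\|\nabla v\|+\tau^2 .
$$

Hence $\|v\|_6+\|y-y_I\|_6\lesssim\tau$. The inverse inequality and the embedding $H^2(\Omega)\subset C^{1/2}(\overline\Omega)$ give $\|v\|_\infty+\|y-y_I\|_\infty\lesssim\tau^{1/2}$. Thus Theorem 3.3 applies.

Put $\epsilon_k=\|u^k-\bar u\|$. As long as $\epsilon_k^{5/4}\ge\omega$, we have $(2C)^4\epsilon_{k+1}\le((2C)^4\epsilon_k)^{5/4}$, and initially $(2C)^4\epsilon_0\le1/16$. This phase lasts $O(\log\log(1/\omega))$ steps, after which $\epsilon_k\le2C\omega$. The last inequality persists, since $\epsilon_{k+1}\le\epsilon_k/4+C\omega$. $\square$

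### 4.2. Arbitrary biactive sets

We now allow $B\ne\emptyset$. Then $S$ need not be differentiable even at $\bar u$. As in piecewise SQP [12], we work on one branch of the feasible set through the solution, namely the branch on which $\xi=0$ and $y\ge0$ near $B$.

For an open set $W\subset\Omega$, let $S_W(u)$ solve the obstacle problem in which $y\ge0$ is imposed only in $W$.

**ALGORITHM 4.1. Preliminary step.** Choose $u^0\in L^2$ and $\delta_0\in(0,1)$, and set $k=0$.

**Identification step.** Compute $S(u^k)$ and its force $\xi^k$. Let $W$ be the union of those connected components $V$ of $\{S(u^k)<\delta_k^{1/2}\}$ for which $\int_V\xi^k\ge\delta_k^{1/2}$. Compute $y^k=S_W(u^k)$. Let $T_k$ be the Dirichlet solution operator in $\Omega\setminus\overline{\{x\in W\mid y^k(x)=0\}}$, and set

$$
m_k=-3\alpha\,\delta_k^{-3}\,g\,u^k\,(\delta_k-y^k)^+\,\mathbf 1_W .
$$

**Main step.** Find a global solution $d^k$ of

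$$
(4.2)\qquad
\begin{aligned}
\min\ & q_k(d)=J(y^k+T_kd,\,u^k+d)+\tfrac12\int_\Omega m_k(T_kd)^2\\
\text{s.t. } & y^k+T_kd\ge0\ \text{ in }\Omega\setminus W,\qquad \|d\|\le2\delta_k .
\end{aligned}
$$

Set $u^{k+1}=u^k+d^k$ and $\delta_{k+1}=\delta_k^{10/9}$, increase $k$ by 1, and return to **Identification step**.

**THEOREM 4.2.** *Let* (A) *and quadratic growth hold at $\bar u$. There is $\bar\delta>0$ such that, if $\|u^0-\bar u\|\le\delta_0\le\bar\delta$, then Algorithm 4.1 is well defined and*

$$
\|u^k-\bar u\|\le\delta_0^{(10/9)^k}\qquad\forall k .
$$

*If* (2.16) *also holds, then $\bar\delta$ can be chosen so that all subproblems* (4.2) *are strongly convex.*

*Proof.* We drop the index $k$, put $h=u-\bar u$, and assume that $\|h\|\le\delta$. It suffices to prove that (4.2) is solvable and that its solutions satisfy $\|u+d-\bar u\|\lesssim\delta^{9/8}$, since $9/8>10/9$. Fix $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ near $B$.

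*Identification.* By (1.2), the set $\{S(u)<\delta^{1/2}\}$ lies in an arbitrarily small neighborhood of $A\cup B$ if $\delta$ is small. Each of its components thus lies either in $\{\chi=1\}$ or close to $A$. For every fixed $\psi\in C_c^\infty(\Omega)$,

$$
\langle\xi-\bar\xi,\psi\rangle=-\langle S(u)-\bar y,\Delta\psi\rangle-\langle h,\psi\rangle=O(\delta).
$$

Taking $\psi=\chi$ shows that no component of the first kind is selected.

Let $A_i$ be a component of $A$. Its $\delta^{1/3}$-neighborhood is connected, and $S(u)\lesssim\delta^{2/3}$ there. This neighborhood contains all contact points of $S(u)$ near $A_i$. Taking for $\psi$ a cutoff function of $A_i$, we see that it carries the force $\int_{A_i}g+O(\delta)$. It is therefore contained in $W$. Consequently, $W$ stays at a fixed distance from $\operatorname{supp}\chi$, and

$$
(4.3)\qquad \bar y\gtrsim\delta^{2/3}\quad\text{in }\Omega\setminus(W\cup\{\chi=1\}).
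$$

*Reduction to a regular control.* Let $\tilde S$ be the solution map obtained by replacing $g$ with $g+\Delta\chi$. Then $\tilde S(\bar u)=\bar y+\chi$ has the contact set $A$, and $\bar u$ is regular for $\tilde S$.

If $\|u'-\bar u\|\le3\delta$, then (1.2) and (4.3) give $\tilde S(u')>\delta$ outside $W$. Its force is thus supported in $W$, and $S_W(u')=\tilde S(u')-\chi$. We may therefore apply Proposition 1.1 and Lemmas 2.2, 2.3, 3.1, and 3.2 to $\tilde S$, with $\omega=0$. The operator $T$ in these statements is the one used by the algorithm. Put

$$
\varphi=(1-\chi)(\bar y-y_d)+2\nabla\chi\cdot\nabla\bar p+\bar p\,\Delta\chi .
$$

By (1.4) and interior regularity, $\varphi$ is admissible and $\bar T\varphi=(1-\chi)\bar p$. In particular, $\mathcal H=\alpha\,\mathrm{Id}+\bar T^2+\mathcal K_\varphi$.

The weight of the algorithm is the weight of Lemma 3.2 with $p=-\alpha u$. By that lemma and (3.5), the Hessian of $q$ is $\mathcal H+O(\delta^{1/4})$. This proves the last assertion of the theorem.

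*Accuracy of the model.* For $\|d\|\le2\delta$, put

$$
\ell=S_W(u)+Td,\qquad \zeta=S_W(u+d)-\ell=e(h+d)-e(h)-(T-\bar T)d,
$$

where $e$ is the remainder of $\tilde S$. Then $\zeta\ge0$, $\|\zeta\|_\infty\lesssim\delta$, and $\|\zeta\|\lesssim\delta^2$. Moreover, $\zeta$ is harmonic outside $\overline W$, so $\|\Delta(\chi\zeta)\|\lesssim\delta^2$. Define

$$
y^\circ=\ell+(1-\chi)\zeta,\qquad u^\circ=u+d+\Delta(\chi\zeta).
$$

This pair satisfies the state equation with the force of $S_W(u+d)$, and $y^\circ=S_W(u+d)$ in $W$. If $d$ is feasible in (4.2), then also $y^\circ\ge\ell\ge0$ outside $W$. In that case $y^\circ=S(u^\circ)$.

Since $\Delta(\chi\zeta)=2\nabla\chi\cdot\nabla\zeta+\zeta\Delta\chi$, integration by parts gives

$$
J(y^\circ,u^\circ)-J(\ell,u+d)=\langle\bar y-y_d,(1-\chi)\zeta\rangle-\langle\bar p,\Delta(\chi\zeta)\rangle+O(\delta^3)=\langle\varphi,\zeta\rangle+O(\delta^3).
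$$

By (2.13) and (3.6), $\langle\varphi,\zeta\rangle=\frac12\langle\mathcal K_\varphi d,d\rangle+O(\delta^{9/4})$. Using Lemma 3.2, we conclude that

$$
(4.4)\qquad F(u^\circ)=q(d)+O(\delta^{9/4})\qquad\text{for every }d\text{ feasible in (4.2).}
$$

*A comparison step.* Let $\zeta_0$ be the function $\zeta$ corresponding to $d=-h$, and put $\bar d=-h-\Delta(\chi\zeta_0)$. Then $\|\bar d\|\le2\delta$. The function $\chi\zeta_0$ is smooth and supported outside $\overline W$, so

$$
S_W(u+\bar d)=\bar y+\chi\zeta_0,\qquad S_W(u)+T\bar d=\bar y-(1-\chi)\zeta_0 .
$$

By (4.3), $\bar d$ is feasible in (4.2). For $d=\bar d$ we have $\zeta=\zeta_0$ and $u^\circ=\bar u$.

The feasible set of (4.2) is thus nonempty and weakly compact. The function $q$ is weakly lower semicontinuous, because $T$ is compact from $L^2$ to $L^4(\Omega)$. Hence (4.2) has a solution. For any solution $d$, quadratic growth and (4.4) give

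$$
\gamma\|u^\circ-\bar u\|^2\le F(u^\circ)-F(\bar u)=q(d)-q(\bar d)+O(\delta^{9/4})\lesssim\delta^{9/4}.
$$

Since $\|u^\circ-u-d\|\lesssim\delta^2$, we obtain $\|u+d-\bar u\|\lesssim\delta^{9/8}$. $\square$

## 5. Examples

The first example shows that the boundary term in (1.5) decides both optimality and the rate of convergence.

*Example 5.1.* Let $\Omega=(-2,2)$, $A=[-1,1]$, $b=1/2$, and $\kappa\in\mathbf R$. In $D$, with $t=|x|-1$, put

$$
\bar y=\tfrac12t^2,\qquad \bar p=-\kappa\sin\pi t,\qquad g=1+\tfrac\kappa\alpha\sin\pi t,\qquad y_d=\tfrac12t^2+\kappa\pi^2\sin\pi t .
$$

Extend $\bar y$ and $\bar p$ by zero. Extend $g$ and $y_d$ smoothly, with $g>0$ on $A$. Then $\bar u=-\bar p/\alpha$ is stationary and satisfies (A) with $B=\emptyset$.

On each component of $D$, the form (1.5) equals $\alpha\|h\|^2+\|z\|^2-\kappa\pi z'(0)^2$, where the prime denotes $d/dt$. This is a rank-one perturbation of a form that is diagonal in the basis $\sqrt2\sin j\pi t$. It is positive definite if and only if

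$$
\kappa<\kappa^*=\Big(2\pi\sum_{j\ge1}\frac{(j\pi)^2}{1+\alpha(j\pi)^4}\Big)^{-1}.
$$

For $0<\kappa<\kappa^*$, Theorem 2.4 gives quadratic growth, although there is no scalar multiplier. For $\kappa>\kappa^*$, the point $\bar u$ is not a local minimizer, although the Hessian of the MPCC-Lagrangian is coercive.

Now omit the weight (3.3), so that Algorithm 3.1 with $\omega=0$ becomes the direct analogue of the Newton step in [10]. By (3.5) and (3.9), one step maps the error $h$ to

$$
-(\alpha\,\mathrm{Id}+\bar T^2)^{-1}\mathcal K_{\bar\varphi}h+O(\|h\|^{5/4}).
$$

The linear part has the eigenvalue $\kappa/\kappa^*$. Hence no superlinear estimate holds for $\kappa\ne0$. For $\kappa<-\kappa^*$, the step increases arbitrarily small errors, even though quadratic growth holds.

The second example shows that Theorem 4.2 covers biactive sets of any shape.

*Example 5.2.* Let $A\subset\Omega$ be as in (A), and let $B\subset D$ be any compact set. Choose $\bar y\ge0$, smooth in $\overline D$, that equals $\operatorname{dist}(\cdot,A)^2$ near $A$ and vanishes in $\overline\Omega$ exactly on $A\cup B$. Put $b=\bar y$, $\bar p=\bar T1$, and $\bar u=-\bar p/\alpha$. In $D$, set $g=\Delta\bar y+\bar u$ and $y_d=\bar y-1$, and extend these functions smoothly to $A$ with $g>0$.

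Then $\bar u$ is stationary and satisfies (A). Since $\bar p\ge0$ and $\partial_\nu\bar p\ge0$, formula (2.8) shows that $(\lambda,0)$ is a multiplier for large $\lambda$. By Theorem 2.1, quadratic growth holds.

We end with the limits of these results. Apart from Theorem 2.1, our theorems require a smooth boundary $\Gamma$ that the biactive set does not touch. We do not claim that this holds for generic data. The no-gap characterization and the method based on linear systems are established for $B=\emptyset$ only. All convergence statements are local, and neither the orders $5/4$ and $10/9$ nor the discretization term $\tau^{1/2}$ is claimed to be sharp.
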